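# Recognizing Decimations of Automatic Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decimation of a sequence is a subsequence along an arithmetic progression. Let $B$ be a decimation of a $k$-automatic sequence $A$ that is not ultimately periodic, and let $n$ be the state complexity of $B$. We show that $B$ can be obtained with a stride of at most $C^n$, where $C$ is computable from $A$, and that exponential growth is necessary. Hence one can decide whether a given $k$-automatic sequence that is not ultimately periodic is a decimation of another. We also classify the sequences of this kind that are fixed by a decimation whose stride is multiplicatively independent of $k$.

*Keywords:* Automatic sequences, decimation, state complexity, decidability

## 1. Motivation

An unfamiliar sequence is often a known one in disguise: every third term, say, starting from the fifth. Write $A[s,d](x)=A(sx+d)$ for the *decimation* of an infinite word $A$ with *stride* $s\ge1$ and *offset* $d\ge0$. Sutner and Tetruashvili [11] let the monoid of all decimations act on infinite words, and use the strides $k^i$ to infer the automaton of a $k$-automatic word. We ask about the rest of this action. Given the automata of $A$ and $B$, can one tell whether $B$ is a decimation of $A$, and how far does one have to search?

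The sentence $\exists s\,\exists d\,\forall x\ A(sx+d)=B(x)$ multiplies two variables, so the usual decision procedure for automatic words does not apply. Nor does a large stride have to produce a large automaton. The period-doubling word, whose $x$th letter is the parity of the exponent of 2 in $x+1$, is fixed by $[s,s-1]$ for every odd $s$.

Call an automatic word *proper* if it is not ultimately periodic, and let $s_*$ be what remains of $s$ when all factors $k$ are removed. We show that a proper decimation $B=A[s,d]$ with $n$ states satisfies $s_*\le C^n$ unless $B$ is *radial*. Radial words are Toeplitz words with a single hole, of which the period-doubling word is the prototype. In the radial case, $B$ can also be obtained with a stride of at most $C^n$ (Theorem 2.2). This makes our question decidable for proper $B$. We also decide it for constant $B$, and for all $B$ when $k$ is a prime power.

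One ingredient is a form of Cobham's theorem [4] that involves a single stride. A proper $k$-automatic word has $\Omega(\log s_*)$ distinct decimations with stride $s$ and offset less than $s$ (Theorem 2.1).

Earlier work on the state complexity of $A[s,d]$ gives general upper bounds, and lower bounds or exact values for particular words; see [1, Theorem 6.8.1] and [3, 9, 13]. The finite factors of decimations are counted in [7], and a bound on common prefixes in two bases is given in [8]. The closest decidability result is due to Durand and Goyheneche [5]. They decide whether a uniformly recurrent, two-sided automatic word has a constant decimation, and leave open the case without uniform recurrence. Theorem 3.1 covers that case for one-sided words. Radial structure is familiar from the classification of multiplicative automatic sequences [6]; in Theorem 3.2 it is forced by a single identity $B[s,d]=B$.

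## 2. Decimations and State Complexity

Fix a base $k\ge2$. Digit strings are read least significant digit first. For a string $w$ with value $\mathsf{val}(w)$ put
$$\phi_w(y)=\mathsf{val}(w)+k^{|w|}y,\qquad A[w]=A\circ\phi_w .$$
The words $A[w]$ form the *kernel* $\mathsf{Ker}(A)$, and $A$ is $k$-automatic if its kernel is finite. The kernel is then the state set of the minimal automaton, in which $w$ leads from $X$ to $X[w]$. Its size is the *state complexity* $\mu(A)$.

We use the Büchi–Bruyère theorem [2]: a relation on $\mathbb N$ that is first-order definable from addition and some $k$-automatic words is recognized by an effectively constructible automaton. In particular, decimations of automatic words are effectively automatic, and properness is decidable.

Throughout, $A$ is $k$-automatic and $m=\mu(A)$. A *constant* is a number computable from $k$ and the automaton of $A$, and the same goes for the constants implied by $O(\cdot)$. We write $\nu_q$ for the exponent of a prime $q$.

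**Definition 2.1** *A $k$-automatic word $B$ is* radial *if there is a rational $\beta\le0$, with denominator coprime to $k$, such that $B[k^i,r]$ is periodic whenever $0\le r<k^i$ and $r\not\equiv\beta\pmod{k^i}$.*

Here periodic means purely periodic. The period-doubling word is radial with $\beta=-1$.

If $k\nmid s$, some prime $q$ has $\nu_q(s)<\nu_q(k)$. Considering this prime gives
$$k^J/\gcd(s,k^J)\ge2^J\qquad\text{for all }J\ge0. \tag{1}$$

### 2.1. Counting Decimations

Let $N_A(s)$ be the number of distinct words among $A[s,0],\dots,A[s,s-1]$.

**Theorem 2.1** *If $A$ is proper, there is a constant $C$ such that $s_*\le C^{N_A(s)}$ for all $s\ge1$.*

*Proof.* Write $s=k^is_*$. Some $X=A[k^i,r]$ with $r<k^i$ is proper, and $N_X(s_*)\le N_A(s)$. Since the kernel is finite, we may assume $k\nmid s$ and $s\ge2$. Put $N=N_A(s)$.

Call $(y,L,p)$ a *break* if $p\ge1$, $L+p\le y$, $A(x)=A(x-p)$ for all $y-L\le x<y$, and $A(y)\ne A(y-p)$. Breaks are recognized by a deterministic automaton with, say, $h$ states. Put $E=k^{h+1}$.

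*Case 1: some break has $L\ge Ep$.* The automaton traverses a loop after the last nonzero digit of $p$ and before the last nonzero digits of $L$ and $y$. Let $b$ be the length of this loop and $K=k^b$. Pumping gives breaks $(y_j,L_j,p)$ for $j\ge0$, with $L_j\ge K^j$ and $y_{j+1}-y_j=\eta K^j$. Here $\eta\ge1$ is an integer constant.

Let $j_0$ be least with $K^{j_0}\ge(p+1)s$. For $j\ge j_0$ write $y_j=sx+r$ with $0\le r<s$. Going back $s$ times in steps of $p$ shows that
$$A[s,r'](x)=A[s,r'](x-p)\ \text{ for } r'<r,\qquad A[s,r](x)\ne A[s,r](x-p).$$
So $A[s,r]$ differs from every $A[s,r']$ with $r'<r$. Therefore the numbers $y_j$ with $j\ge j_0$ have at most $N$ residues modulo $s$.

Two of $y_{j_0},\dots,y_{j_0+N}$ are then congruent, so $s\mid\theta K^{j_0}$ for some $1\le\theta\le\eta K^N$. By (1),
$$2^{bj_0}\le \frac{K^{j_0}}{\gcd(s,K^{j_0})}\le\frac{\theta K^{j_0}}{s}\le\eta(p+1)K^{N+1}.$$
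As $s\le k^{bj_0}$, we get $\log s=O(N)$.

*Case 2: every break has $L<Ep$.* Suppose a factor of length $\Lambda$ occurs at two positions a distance $p$ apart. Since $A$ is proper, the agreement ends at a break with $L\ge\Lambda$. Hence $p>\Lambda/E$.

Let $J$ be maximal with $2k^J\le s$. Call the factors of length $s$ starting at multiples of $s$ *long blocks*, and the factors of length $k^J$ starting at multiples of $k^J$ *short blocks*. The word $A$ uses at most $m$ letters, and $N_A(k^J)\le m$. So there are at most $m^N$ distinct long blocks and $m^m$ distinct short blocks.

The long block starting at $sx$ contains a short block at the relative position $(-sx)\bmod k^J$. By (1), these relative positions take at least $2^J$ values. A given short block occurs in a given long block at no more than $E$ positions below $k^J$. Thus $2^J\le Em^{m+N}$, and again $\log s=O(N)$. □

The use of bounded repetitions in Case 2 is in the spirit of Mossé's recognizability argument [10]. Cobham's theorem follows at once. If a proper $A$ is also $\ell$-automatic, then $(\ell^i)_*$ is bounded, so it takes some value twice, and $k$ and $\ell$ are multiplicatively dependent.

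### 2.2. Loops

**Definition 2.2** *A* loop *at a state $X$ is a nonempty string $v$ with $X[v]=X$. The state is* thick *if it has two distinct loops of the same length, and* thin *otherwise.*

If some state has two transitions that stay in its strongly connected component, then the whole component is thick. So the component of a thin state is a simple cycle or a single state without loops. Also, every state can reach a thick one.

For each thick $X\in\mathsf{Ker}(A)$ choose distinct loops $v,v'$ of the same length and put $\delta_X=|\mathsf{val}(v)-\mathsf{val}(v')|$. Define two constants, both coprime to $k$:
$$Q=\text{the largest divisor of }\textstyle\prod_X\delta_X\text{ coprime to }k,\qquad R=k^{m!}-1 .$$

If $M$ is coprime to $k$, every $\phi_v$ permutes $\mathbb Z/M$. Hence $v$ has arbitrarily high powers that are *neutral modulo $M$*, meaning that they induce the identity.

**Lemma 2.1** *Let $X\in\mathsf{Ker}(A)$ be thick, $M$ coprime to $k$, and $c$ a multiple of $Q$. Then $X$ has arbitrarily long loops $v$ with $\phi_v(y)\equiv y+c\pmod M$ for all $y$.*

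*Proof.* The permutations of $\mathbb Z/M$ induced by loops at $X$ are closed under composition, so they form a group. This group contains the translation by $\delta_X$, and hence all translations by multiples of $Q$. A loop can be lengthened by appending a neutral one. □

Thus, if a string passes through a thick state, inserting a loop there changes its value modulo $M$ by any prescribed multiple of $Q$. The final state and the preceding digits stay the same. Strings that avoid thick states have the usual form of words in sparse regular languages [12].

**Lemma 2.2** *Suppose the path of $z$ from $A[w]$ meets only thin states, and $\mathsf{val}(z)>0$. Then*
$$R\,\mathsf{val}(wz)=\gamma+\sum_{h=1}^r\gamma_hk^{E_h}$$
*with $r\le m$, exponents $E_h\ge0$, and integers $|\gamma_h|\le Rk^m$ and $|\gamma|\le Rk^{|w|+m}$, where $\gamma\equiv R\,\mathsf{val}(w)\pmod{k^{|w|}}$. If $0\le f_1\le\dots\le f_r$ are multiples of $m!$, there is a string $z'$ with $A[wz']=A[wz]$ and $\mathsf{val}(z')>0$ for which the same formula holds with exponents $E_h+f_h$.*

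*Proof.* Factor $z=z_0v_1^{e_1}z_1\cdots v_r^{e_r}z_r$, where $r\le m$, the $v_h$ are loops of length at most $m$, and $\sum|z_h|<m$. Let $E_h$ be the length of $wz_0\cdots v_h^{e_h}$. The numbers $\rho_h=R\,\mathsf{val}(v_h)/(k^{|v_h|}-1)$ are integers in $[0,R]$. Put $\rho_{r+1}=0$. Summing geometric series gives the formula with
$$\gamma=R\,\mathsf{val}(wz_0)-\rho_1k^{|wz_0|},\qquad \gamma_h=\rho_h+R\,\mathsf{val}(z_h)-\rho_{h+1}k^{|z_h|}.$$
To obtain $z'$, increase $e_h$ by $(f_h-f_{h-1})/|v_h|$, where $f_0=0$. □

**Lemma 2.3** *Let $\mu(X)\le n$, let $t$ be coprime to $k$, and suppose $X$ is ultimately periodic on a residue class modulo $t$.*

*(a) There is an $M$ coprime to $k$ such that $X(y)=X(y')$ for all $y,y'\ge k^n$ in the class with $y\equiv y'\pmod{k^nM}$.*

*(b) If $X\in\mathsf{Ker}(A)$ and $n=m$, one can take $M=Q$.*

*Proof.* (a) Choose an ultimate period $k^fM$ on the class, with $M$ coprime to $k$ and $t\mid M$. The numbers $y,y'$ share their first $n$ digits, and these contain a loop. Insert into both a high power of this loop that is neutral modulo $M$. This preserves the values of $X$ and the residues modulo $M$. Both numbers become large, and they become congruent modulo $k^f$.

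(b) Take $M$ as in the proof of (a), enlarged so that $Q\mid M$. Extend the common first $m$ digits of $y,y'$ to reach a thick state. Extend them further to the expansion of some $y_1\ge k^m$ with $y_1\equiv y\pmod M$. Since $y'\equiv y_1\pmod Q$, inserting a loop at the thick state turns $y_1$ into some $y_2\equiv y'\pmod M$. By (a), $X(y)=X(y_1)=X(y_2)=X(y')$. □

### 2.3. Singular Points

In Sections 2.3 and 2.4 we fix $B=A[s,d]$ with $k\nmid s$, and put $n=\mu(B)$. Write $s=\sigma t$, where $t$ is coprime to $k$ and every prime factor of $\sigma$ divides $k$. Let $a\ge0$ be least with $\sigma\mid k^a$.

We identify infinite digit strings with elements of the torsion-free ring $\mathbb Z_k$ of $k$-adic integers. The string $wv^\omega$ is the rational number
$$\mathsf{val}(w)-k^{|w|}\,\mathsf{val}(v)/(k^{|v|}-1), \tag{2}$$
of absolute value at most $k^{|w|}$.

**Definition 2.3** *A point $\beta\in\mathbb Z_k$ is* singular *if $B[w]$ is proper for every prefix $w$ of $\beta$. A string $w$ is* live *if*
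$$Y_w=\{\,y\in\mathbb N\mid y\equiv\mathsf{val}(w)\ (\mathrm{mod}\ k^{|w|}),\ y\equiv d\ (\mathrm{mod}\ s)\,\}$$
*is nonempty and $A$ is not ultimately periodic on $Y_w$. The set of points all of whose prefixes are live is denoted by $S$.*

Prefixes of live strings are live, and every live string has a live extension by one digit. So the live strings are exactly the prefixes of points of $S$. Likewise, $B[w]$ is proper exactly when $w$ is a prefix of a singular point. Moreover,
$$S=\{\,s\beta+d\mid\beta\text{ singular}\,\}.$$
Indeed, any $\alpha\in S$ is congruent to $d$ modulo $\sigma$, so it has the form $s\beta+d$. The progression $\{sx+d\mid x\equiv\beta\ (\mathrm{mod}\ k^i)\}$ lies in $Y_w$ for the prefix $w$ of $s\beta+d$ of length $i$, and it contains all large elements of $Y_w$ for the prefix of length $i+a$.

Define $0\le c_w<t$ by $\phi_w(c_w)\equiv d\pmod t$. If $|w|\ge a$ and $Y_w\neq\emptyset$, then $w$ is live exactly when $A[w][t,c_w]$ is proper.

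**Claim 2.1** *If $w$ is live and $|w|\ge a$, then $S$ contains a point $wuv^\omega$ with $|uv|\le m$.*

*Proof.* Extend $w$ to a live string by $m$ digits. A state repeats, say $A[wuv]=A[wu]$. If $v^e$ is neutral modulo $t$, then $c_{wuv^e}=c_{wu}$, so $wuv^e$ is live. □

**Claim 2.2** *Suppose $k^{|w|}>d$, $0\le c<s$ and $\phi_w(c)\equiv d\pmod s$. If $c>0$, then $A[w][s,c]\in\mathsf{Ker}(B)$. If $c=0$, then $A[w][s,0]$ or $A[w][s,s]$ lies in $\mathsf{Ker}(B)$.*

*Proof.* Put $r=(\phi_w(c)-d)/s$, so that $-k^{|w|}<r<k^{|w|}$. If $r\ge0$, then $A[w][s,c]=B[k^{|w|},r]$. Otherwise $c=0$ and $A[w][s,s]=B[k^{|w|},r+k^{|w|}]$. □

**Lemma 2.4** *If $A[w]$ is thick for some live $w$ with $|w|\ge a$, then $\log s=O(n)$.*

*Proof.* Put $X=A[w]$, $g=\gcd(t,Q)$ and $X'=X[g,c_w\bmod g]$. The word $X'$ is proper, because $X[t,c_w]$ is a decimation of it. Its decimations with stride $s/g$ and offset less than $s/g$ are the words $X[s,c]$ with $0\le c<s$ and $c\equiv c_w\pmod g$.

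For each such $c$, Lemma 2.1 gives a long loop $v$ at $X$ with $\phi_v(c)\equiv c_w\pmod t$. Then $\phi_{wv}(c)\equiv d$ modulo $t$, and also modulo $\sigma$ since $|w|\ge a$. By Claim 2.2, $X[s,c]\in\mathsf{Ker}(B)$ unless $c=0$. Hence $N_{X'}(s/g)\le n+1$.

The word $X'$ comes from a finite list computable from $A$, and $k\nmid s/g$. Theorem 2.1 finishes the proof. □

It remains to study proper $B$ under the following assumption:

**(T)** $A[w]$ is thin for every live $w$ with $|w|\ge a$.

Under (T), the path of every point of $S$ ends in a simple cycle, so $S$ is countable. Therefore no proper state of $B$ is thick, since such a state would give uncountably many singular points. The path of a singular point in the automaton of $B$ thus ends in a simple cycle, and by (2),
$$\text{every singular }\beta\text{ satisfies }(k^b-1)\beta\in\mathbb Z\text{ for some }1\le b\le n. \tag{3}$$

The next lemma is needed only when $k$ is not a prime power, since otherwise $a\le1$.

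**Lemma 2.5** *If $B$ is proper and (T) holds, then $a=O(n)$.*

*Proof.* Put $L=3m$. We may assume $a>n+2L+2m$ and $a>kL$.

Among live strings of length at least $a$, choose $w$ so that the component of $X=A[w]$ comes last in a topological order. This component is a simple cycle, labeled $v$ from $X$, and the live extensions of $w$ are the prefixes of $wv^\omega$. Appending copies of $v$, we may assume $k^{|w|}>d$.

We change coordinates so that $v$ acts by multiplication. Put
$$K=k^{|v|},\qquad T=(K-1)t,\qquad \psi(y)=(K-1)y+\mathsf{val}(v).$$
Then $\psi\circ\phi_v=K\psi$. So the residues of the numbers $\psi(c_{wv^j})$, $j\ge0$, form one orbit modulo $T$ under multiplication by $K$. Let $U$ be the set of positive integers with these residues. Define $F$ on $U$ by $F(\psi(y))=X(y)$. Then $F(Ku)=F(u)$, and $F$ is not ultimately periodic because $w$ is live. We need three facts.

*(i) Every $u\in U$ satisfies $T\le k^nu$.*

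Write $wv^\omega=s\beta+d$ and $\phi_w(c_w)=sx+d$ with $x\in\mathbb Z$. By (2), $k^{|w|}\psi(c_w)=(K-1)s(x-\beta)$. With $b$ as in (3), $T$ divides $(k^b-1)\psi(c_w)$. Hence $T$ divides $(k^b-1)u$ for all $u\in U$.

*(ii) If $u,u'\in U$ are at least $k^L$, $K\nmid u$ and $u\equiv u'\pmod{k^LQT}$, then $F(u)=F(u')$.*

Write $u=\psi(y)$ with $y\equiv c_{wv^j}\pmod t$. Since $K\nmid u$, we have $y=\phi_{v'}(y_1)$ with $|v'|=|v|$ and $v'\ne v$. Also $y_1\ge k^m$. The string $wv^jv'$ is not live, so Lemma 2.3(b) applies to $X[v']$.

*(iii) There is a multiple $P$ of $QT$, coprime to $k$, such that $F(u+H)=F(u)$ for $H=\sigma k^nP$ and all $u\in U$ with $\sigma\nmid u$ and $u\ge\sigma Tk^{n+1}$.*

No member of the class of $u$ modulo $\sigma T$ is divisible by $k^a$. So $F$ is ultimately periodic on this class, by (ii) and the identity $F(Ku)=F(u)$. Along the class, $F$ reads $X[s,c]$ for some $c$ to which Claim 2.2 applies, with a string $wv^j$. Up to a shift by one, this word lies in $\mathsf{Ker}(B)$. Apply Lemma 2.3(a) with modulus 1 to it, and take a common multiple of the periods for the finitely many classes.

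We now show that $F$ is periodic apart from few exceptions. Write $H=K^fH'$ with $f=\lfloor n/|v|\rfloor$. Since $k\nmid\sigma P$, we have $K\nmid H'$. Let $j$ be least with $K^j\ge k^{n+L}$. For $u\in U$, let $G(u)$ be the value of $F$ on the numbers $u'\ge k^L$ with
$$u'\equiv H'\pmod{k^L},\qquad u'\equiv K^{j-f}u\pmod P .$$
By (ii) this is well defined, and $G$ has period $P$.

By the minimality of $a$, some prime $q\mid k$ has $\nu_q(\sigma)>(a-1)\nu_q(k)$. Take $u\in U$ with $K\nmid u$ and $u\ge k^L$. Adding a multiple of $k^LP$ changes neither $F(u)$, $G(u)$ nor $G(Ku)$. So we may assume $u\ge\sigma Tk^{n+1}$ and $\nu_q(u)\le L\nu_q(k)$. For $i\in\{j,j+1\}$ we have $K^i\le k^{n+L+2m}$, and therefore $\sigma\nmid K^iu$. By (iii),
$$F(u)=F(K^iu)=F(K^iu+H)=F(K^{i-f}u+H').$$
As $k^L\mid K^{i-f}$, this gives $F(u)=G(u)=G(Ku)$.

Every class modulo $P$ in $U$ contains such a $u$, so $G(Ku)=G(u)$ throughout $U$. It follows that $F=G$ at every $K^iu\in U$ with $K\nmid u$ and $u\ge k^L$.

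Since $F$ is not ultimately periodic, there is a $u\in U$ with $K\nmid u$, $u<k^L$ and $F(u)\ne G(u)$. By (i), $T<k^{n+L}$. Let $i$ be maximal with $i|v|\le a-1-kL$. Then $\sigma\nmid K^iu$, because $\nu_q(u)\le kL$.

Suppose $K^iu\ge\sigma Tk^{n+1}$. By (iii), adding a large multiple of $K^{i+1}H$ to $K^iu$ preserves $F$ and $G$. The result is a number at which $F=G$, a contradiction. Hence
$$k^{a-kL-m}\le K^iu<\sigma k^{2n+L+1}.$$
By (1), $2^a\le k^a/\sigma\le k^{2n+O(1)}$. □

**Lemma 2.6** *If $B$ is proper, (T) holds and $S$ has at least two points, then $\log s=O(n)$.*

*Proof.* Suppose two points of $S$ share exactly $i$ initial digits. Apply Claim 2.1 to their prefixes of length $i+a+1$. By (2), we obtain $\alpha_1,\alpha_2\in S$ with
$$R(\alpha_1-\alpha_2)=k^i\gamma,\qquad\gamma\in\mathbb Z,\quad 0<|\gamma|\le2Rk^{a+m+1}.$$
On the other hand, $\alpha_1-\alpha_2=s(\beta_1-\beta_2)$ for singular points $\beta_1,\beta_2$. By (3), their denominators $D_1,D_2$ are less than $k^n$. Thus $t\mid D_1D_2\gamma$. Now use $s\le k^at$ and Lemma 2.5. □

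### 2.4. Shortening the Stride

When there is only one singular point, the valid strides may depend on arithmetic accidents. For example, change the period-doubling word to a new letter at the positions $2,4,8,\dots$. For odd $t$, the decimation $[t,t-1]$ recovers the original word exactly when $t$ divides none of the numbers $2^j+1$, $j\ge1$. The next lemma constructs a short stride that avoids every accident which can be avoided at all.

**Lemma 2.7** *Let $\beta=-e/D$ in lowest terms, with $e\ge0$ and $D\mid k^b-1$ for some $b\ge1$. Put $\alpha=s\beta+d$. Suppose that*
$$S\subseteq\{\alpha\},\qquad R\alpha\in\mathbb Z,\qquad|\alpha|\le k^{a+m},\qquad t\ge2Dk^{a+m+1}.$$
*Then:*

*(a) every $x\in\mathbb N$ with $x\ne\beta$ starts an infinite progression on which $B$ is constant;*

*(b) $B=A[s',d']$ for some $s',d'$ with $\log s'=O(a+b)$.*

*Proof.* Since $Rs\beta$ is an integer and $D$ is coprime to $\sigma$, the number $\tau=Rt/D$ is an integer. It is coprime to $k$.

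*Choice of the stride.* Let $p$ be a prime factor of $D$, or $p=1$ if $D=1$. Let $N_0$ be the least multiple of $b\,m!\,\varphi(Q^2R^2)$ with
$$k^{N_0}>(m+2)Rk^{a+2m+1},$$
where $\varphi$ is Euler's function. Then $N_0=O(a+b)$ and $pQR\mid k^{N_0}-1$.

Let $\ell$ be the least prime other than $p$ that exceeds $2m+2$ and $QR$. It is bounded by a constant. Put
$$N=\ell N_0,\qquad\lambda=\frac{k^N-1}{k^{N_0}-1},\qquad M_0=k^{a+m+1}QR .$$
We have $\lambda\equiv\ell\pmod{pQR}$ and $\lambda\equiv1\pmod k$, so $\lambda$ is coprime to $pM_0$.

Choose $0<\tau'\le2M_0\lambda$ with $\tau'\equiv\tau\pmod{M_0}$ and $\lambda\mid\tau'$. There are two solutions. If $D>1$, at least one of them has $\nu_p(\tau')\le\nu_p(QR)$, and we take that one. Both $\tau$ and $\tau'$ are at least $2Rk^{a+m+1}$. Put
$$s'=\sigma D\tau'/R,\qquad d'=\alpha-s'\beta .$$
These are integers because $R\mid\tau'-\tau$. If $e=0$, then $d'=d$. Otherwise $d'\ge0$ by the lower bound on $\tau'$. Also $\log s'=O(a+b)$.

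Fix $x\in\mathbb N$ and put $u=Dx+e$. We must show $A(y)=A(\tilde y)$, where
$$y=sx+d=\alpha+\sigma\tau u/R,\qquad \tilde y=s'x+d'=\alpha+\sigma\tau'u/R .$$
This is clear if $u=0$, so assume $u>0$, that is, $x\ne\beta$.

Let $i$ be maximal with $k^i\mid\sigma u$, and put $j=i+a+m+1$. Then $y,\tilde y\ge k^j$ and $y\equiv\tilde y\pmod{k^jQ}$. The number $y$ shares exactly $i$ initial digits with $\alpha$, so its first $i+a+1$ digits form a string that is not live. Lemma 2.3(b), applied to the state reached by this string, gives
$$A(y')=A(y)\quad\text{if }y'\ge k^j\text{ and }y'\equiv y\text{ modulo each of }k^j,\ t,\ Q. \tag{4}$$
This proves (a).

For (b), write $\tilde y=\mathsf{val}(wz)$ with $|w|=j$. If the path of $z$ from $A[w]$ meets a thick state, inserting a loop there turns $\tilde y$ into a number $y'$ as in (4). Then $A(\tilde y)=A(y')=A(y)$.

*The thin case.* Otherwise Lemma 2.2 applies. Put $E_0=i$ and $\gamma_0=(\gamma-R\alpha)/k^i$, which is an integer. Then
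$$W:=\sigma\tau'u=R(\tilde y-\alpha)=\sum_{h=0}^r\gamma_hk^{E_h},\qquad\sum_{h=0}^r|\gamma_h|<k^{N_0}.$$
The at most $m+1$ residues of the $E_h$ modulo $N$ leave a cyclic gap of length at least $2N_0$. So there are integers $E'_h\equiv E_h\pmod N$ in an interval $[E,E+N-2N_0]$.

Since $\lambda\mid W$, the integer
$$(k^{N_0}-1)\sum_h\gamma_hk^{E'_h-E}$$
is a multiple of $k^N-1$. Its absolute value is at most $(k^{N_0}-1)^2k^{N-2N_0}<k^N-1$, so it is zero. Thus
$$\sum_h\gamma_hk^{E'_h}=0, \tag{5}$$
and consequently $k^N-1\mid W$. In particular, $pQR\mid W$.

If $D>1$, then $p\nmid\sigma u$, so $\nu_p(W)=\nu_p(\tau')\le\nu_p(QR)$. This is a contradiction, so $D=1$. Then $\alpha$ is an integer and $y\equiv\alpha\pmod t$. Since $QR\mid W$, we also have $y\equiv\tilde y\equiv\alpha\pmod Q$.

Shift all $E'_h$ by one multiple of $N$ so that $E'_0=E_0$. Choose $0\le f_1\le\dots\le f_r$ with $f_h\equiv E'_h-E_h\pmod{N\varphi(RtQ)}$. These are multiples of $m!$. Lemma 2.2 gives a number $y'\ge k^j$ with the same first $j$ digits as $\tilde y$ and with $A(y')=A(\tilde y)$. By (5), $R(y'-\alpha)\equiv0\pmod{RtQ}$. Hence $y'\equiv y$ modulo $t$ and modulo $Q$, and (4) gives $A(y')=A(y)$. □

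The same construction handles ultimately periodic decimations whose stride is coprime to the base.

**Proposition 2.1** *If $t$ is coprime to $k$ and $A[t,d]$ is ultimately periodic, then $A[t,d]=A[t',d']$ for some $t',d'$ with $t'$ bounded by a constant.*

*Proof.* Here $a=0$ and $S=\emptyset$. If $d<k^m$, then either $t<2k^{m+1}$ or Lemma 2.7 applies with $\beta=0$ and $b=1$.

Suppose $d\ge k^m$. Call a number $y\ge k^m$ *thin* if the path of its expansion meets only thin states from the $m$th digit on. Let $N=\ell\varphi(QR)$ for a prime $\ell>QR$, and put $\lambda=(k^N-1)/(k^{\varphi(QR)}-1)$. As above, $\lambda$ is coprime to $kQR$.

By Lemma 2.2, the thin numbers occupy $O(N^m)$ classes modulo $\lambda$. For a large enough constant $\ell$, they therefore miss some class $c$. Choose $1\le t'\le k^mQ\lambda$ and $d'\ge k^m$ with
$$(t',d')\equiv(t,d)\pmod{k^mQ},\qquad(t',d')\equiv(0,c)\pmod\lambda .$$
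No number $t'x+d'$ is thin. Inserting a loop makes it congruent to $tx+d$ modulo $k^mtQ$ without changing its letter in $A$. Lemma 2.3(b) now gives $A(t'x+d')=A(tx+d)$. □

### 2.5. The Stride Bound

**Theorem 2.2** *For every $k$-automatic word $A$ there is a constant $C$ with the following properties. Let $B=A[s,d]$ be proper and $n=\mu(B)$. Then:*

*(a) $s_*\le C^n$, or $B$ is radial;*

*(b) in either case, $B=A[s',d']$ for some $s',d'$ with $s'\le C^n$.*

*Proof.* We have $B=X[s_*,d_1]$ for some $X\in\mathsf{Ker}(A)$ and some $d_1$. Each such $X$ is a decimation of $A$ with stride less than $k^m$. So we may assume $k\nmid s$. We may also assume $s>C^n$, with $C$ large enough for the estimates below.

By Lemma 2.4, (T) holds. By Lemmas 2.5 and 2.6, $a=O(n)$ and $S=\{\alpha\}$. Applying Claim 2.1 to the first $a$ digits of $\alpha$ gives $R\alpha\in\mathbb Z$ and $|\alpha|\le k^{a+m}$.

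Write $\alpha=s\beta+d$. By (3), the denominator $D$ of $\beta$ divides $k^b-1$ for some $b\le n$. If $\beta>0$, then $s\le\alpha/\beta\le k^{a+m+n}$, which we have excluded. So $\beta\le0$. For the same reason $t\ge2Dk^{a+m+1}$. Lemma 2.7 therefore applies and yields (b).

Since $\beta$ is the only singular point, $Z=B[k^i,r]$ is ultimately periodic whenever $r<k^i$ and $r\not\equiv\beta\pmod{k^i}$. Let $P$ be an ultimate period of $Z$. By Lemma 2.7(a), for each $x$ there are arbitrarily large $\pi$ with $Z(x)=Z(x+\pi)$ and $Z(x+P)=Z(x+P+\pi)$. Hence $Z(x)=Z(x+P)$ for all $x$, and $B$ is radial. □

Both theorems of this section are tight up to the value of $C$, in every base. Let $A$ be the characteristic word of the powers of $k$. For $b\ge2$ we have $N_A(k^b-1)\le b+1$, which matches Theorem 2.1.

Now consider $B=A[k^b-1,1]$. Its ones are at the positions $x_j$ with expansion $(10^{b-1})^j$. Hence $\mu(B)\le b+2$. The word $B$ is proper, and it is not radial because its ones have density zero. Suppose $B=A[s,d]$. The numbers $sx_j+d$ are powers of $k$ and tend to $0$ in $\mathbb Z_k$, while $x_j$ tends to $-1/(k^b-1)$. So $s=d(k^b-1)$, and every stride that produces $B$ satisfies
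$$s_*\ge k^b-1\ge k^{\mu(B)-2}-1 .$$

## 3. Recognizing Decimations

**Theorem 3.1** *Given automata for $k$-automatic words $A$ and $B$, it is decidable whether $B$ is a decimation of $A$, provided that $B$ is proper, or $B$ is constant, or $k$ is a prime power.*

*Proof.* For fixed $s$, the sentence $\exists d\,\forall x\ A(sx+d)=B(x)$ is decidable by the Büchi–Bruyère theorem. So it suffices to compute a bound on the least stride. For proper $B$, Theorem 2.2(b) provides one.

If $B=A[s,d]$ is constant, we may replace $s$ by a multiple $k^it$ with $t$ coprime to $k$. Then $B=X[t,d']$ for some $X\in\mathsf{Ker}(A)$, and Proposition 2.1 applies to $X$.

If $k$ is a prime power, every decimation of $A$ has the form $X[\sigma,r][t,d']$ with $X\in\mathsf{Ker}(A)$, $r<\sigma<k$ and $t$ coprime to $k$. For ultimately periodic $B$, apply Proposition 2.1 to the finitely many words $X[\sigma,r]$. □

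The radial alternative in Theorem 2.2 cannot be narrowed.

**Theorem 3.2** *For a proper $k$-automatic word $B$ the following are equivalent:*

1. *$B$ is radial.*
2. *$B[s,d]=B$ for some $d$ and some $s>1$ multiplicatively independent of $k$.*
3. *There is a $k$-automatic word $A$ such that $B=A[s,d]$ for pairs $(s,d)$ with $s_*$ arbitrarily large.*

*Proof.* Suppose $B$ is radial with $\beta=-e/D$. Let $P$ be a common period of the periodic words in $\mathsf{Ker}(B)$. Take $s>1$ with $s\equiv1\pmod{kDP}$, and put $d=(1-s)\beta$.

The map $x\mapsto sx+d$ fixes $\beta$. For $x\ne\beta$, let $i$ be maximal with $x\equiv\beta\pmod{k^i}$. The map moves $x$ by $(s-1)(x-\beta)$, which is a multiple of $k^{i+1}P$. Since $B[k^{i+1},x\bmod k^{i+1}]$ has period $P$, we get $B[s,d]=B$. So the first statement implies the second.

Iterating the identity $B[s,d]=B$ gives the strides $s^j$. By independence, the numbers $(s^j)_*$ are pairwise distinct. So the second statement implies the third, with $A=B$. The third implies the first by Theorem 2.2(a). □

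For proper words that are not radial, one can describe all solutions at once.

**Theorem 3.3** *Let $A$ and $B$ be $k$-automatic, with $B$ proper and not radial. Then $\{(s,d)\mid A[s,d]=B\}$ is recognized by an effectively constructible automaton that reads $s$ and $d$ in parallel.*

*Proof.* By Theorem 2.2(a), the solutions are the pairs $(k^{|w|}s',\phi_w(d'))$ with $k\nmid s'$, $s'\le C^{\mu(B)}$ and $A[w][s',d']=B$. While the digits of $s$ are zero, the automaton tracks the state $A[w]$ along the digits of $d$. It then checks $(s',d')$. For each of the finitely many choices of $A[w]$ and $s'$, the condition on $d'$ is first-order definable. □

Theorem 3.1 leaves one case open: $B$ is ultimately periodic but not constant, and $k$ is not a prime power. For example, let $Z$ be a 6-automatic set, and put $A(y)=3$ for $y\in Z$ and $A(y)=y\bmod3$ otherwise. Then $(012)^\omega$ is a decimation of $A$ exactly when $Z$ misses an infinite progression whose stride is coprime to 3. We do not know whether this is decidable.
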